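# Hidden Overlap: Sharp Thresholds for Interface Conditions in Multi-Domain Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-domain physics-informed neural networks (PINNs) join their subdomain networks by penalizing interface conditions. Li et al. (2023) showed that the choice of conditions can change the error by orders of magnitude, and they learned the choice with a bandit. We determine which choices work. Tanh networks of slope $W$, trained to loss $\varepsilon$ on $N$ points in dimension $d$, behave for large $W$ like an overlapping decomposition with overlap
$$\rho=W^{-1}\log\min\{N^{1/d},\ \log(1/\varepsilon)\}.$$
This holds for any partition and any set of conditions, and for linear and nonlinear equations with analytic data. For linear elliptic problems with analytic solutions, each set of conditions $S$ has a critical overlap $\rho^*(S)$ that depends only on the equation and the geometry. A small loss forces the correct solution when $\rho>\rho^*(S)$, and it fails to do so when $\rho<\rho^*(S)$. Gradient training of infinitely wide shallow networks has the same threshold, and we compute its limiting error for every $S$. Infinitely wide networks with the standard Gaussian initialization, by contrast, have no hidden overlap at any depth. As an application we classify all 512 sets of conditions in the Poisson geometry of Li et al.

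## 1 Introduction

PINNs (Raissi et al., 2019) solve a partial differential equation (PDE) by minimizing its residual at collocation points. Their multi-domain versions use one network per subdomain and couple the networks through penalties on the interfaces. Conservative PINNs match the solution and the flux (Jagtap et al., 2020). Extended PINNs (XPINNs) match the solution and the residual (Jagtap and Karniadakis, 2020).

Which conditions does a given problem need? Li et al. (2023) treat each subset of nine conditions as an arm of a bandit, with the negative solution error as its reward. Their regret bound assumes that this reward is a sample from a Gaussian process, so it does not relate the reward to the PDE. Classical transmission theory does not settle the question either. It rejects the XPINN conditions for second-order elliptic equations, although they are used with some success.

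We show that the missing ingredient is a length. Training a tanh network on a subdomain forces it to solve the PDE up to a definite distance outside that subdomain, and no further. Our contributions are as follows.

- **Problem Formulation.** We assign to each set of conditions a critical overlap. It is the largest distance to which a spurious piecewise solution can be continued.
- **Threshold.** We identify the limits of networks with small loss, for any depth, width and optimizer (Theorem 1). For linear elliptic problems this gives the required number of points and the required loss, with the sharp constant in the exponent.
- **Training.** We compute the limiting error of gradient training for every set of conditions (Theorem 2). This is the reward that the bandit estimates. We also treat Gaussian initialization at every depth (Theorem 3).
- **Results and Analysis.** For the Poisson equation, the XPINN conditions have infinite critical overlap on a straight cut, critical overlap $r$ on a circle of radius $r$, and critical overlap zero on a generically kinked cut.

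## 2 Background

**Equations.** Let $\Omega\subset\mathbb R^d$ be bounded and open, and consider
$$\mathcal F[u]=h\quad\text{in }\Omega. \tag{1}$$
Here $\mathcal F[u]$ is a polynomial in $u$ and its derivatives of order at most $m$. Its coefficients and $h$ are real-analytic on $\mathbb R^d$. Disjoint nonempty open subsets $\Omega_1,\dots,\Omega_K$ cover $\Omega$ up to a null set. We write
$$E^r=\{x\in\mathbb R^d:\operatorname{dist}(x,E)<r\}.$$
In norms over $\Omega$, a tuple $u=(u_1,\dots,u_K)$ stands for the function equal to $u_k$ on $\Omega_k$.

**Conditions.** The jet $j^mu(x)$ lists the derivatives of $u$ at $x$ up to order $m$. A condition is an equation
$$B\big(x,j^mu_k(x),j^mu_{k'}(x)\big)=0\qquad(x\in\Gamma)$$
on a compact set $\Gamma\subset\overline{\Omega}_k\cap\overline{\Omega}_{k'}$. The function $B$ is continuous, and locally Lipschitz in the jets uniformly in $x$. Boundary and initial conditions have $k=k'$, are finite in number, and are always imposed. We write $S$ for the finite set of selected interface conditions. Appendix A lists those of Li et al.

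**Loss.** There are $N$ collocation points, and $\delta=N^{-1/d}$. We assume that they are quasi-uniform: each $\Omega_k$ and each $\Gamma$ carries a $C\delta$-dense set of points, and distinct points are at least $\delta/C$ apart. The loss $\mathcal L_S(u)$ adds up the mean squared violations of (1) in each subdomain and of each condition, with fixed positive weights.

**Networks.** A tanh network has *slope at most $W$* if every hidden pre-activation extends holomorphically to $\{z\in\mathbb C^d:|\operatorname{Im}z|<\pi/(2W)\}$, with imaginary part in $(-\pi/2,\pi/2)$. For one hidden layer this says that every weight vector has Euclidean norm at most $W$.

For a deep network, suppose that the first-layer rows have Euclidean norm at most $w_1$ and the rows of hidden layer $l\ge2$ have $\ell^1$ norm at most $w_l$. Then the slope is at most $2w_1\prod_{l\ge2}\max(1,4w_l/\pi)$. This follows from $|\operatorname{Im}\tanh\zeta|\le\frac4\pi|\operatorname{Im}\zeta|$ for $|\operatorname{Im}\zeta|\le\pi/4$.

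Throughout, $C$ and $c$ are positive constants that do not depend on $W$, $N$, $\varepsilon$ or a summation index.

## 3 Selection of Interface Conditions

For $r>0$, the *problem with overlap $r$* asks for functions $v_k\in C^m(\Omega_k^r)$ that satisfy
$$\mathcal F[v_k]=h\ \text{ on all of }\Omega_k^r\qquad(k=1,\dots,K), \tag{2}$$
together with the boundary conditions and the conditions in $S$. These conditions stay on their original sets. In particular, $v_k$ and $v_{k'}$ are not required to agree where their domains overlap.

Let $W\to\infty$ along a sequence, and let $N$ and the loss level $\varepsilon\in[0,1)$ depend on $W$. We say that the *hidden overlap* is $\rho\in(0,\infty)$ if
$$\log N=O(W)\qquad\text{and}\qquad\frac1W\log\min\Big\{N^{1/d},\ \log\frac1\varepsilon\Big\}\to\rho . \tag{3}$$
Exact fitting, $\varepsilon=0$, is allowed.

### 3.1 Threshold for Arbitrary Training

Fix a closed ball containing $\Omega^\rho$. Let $\mathcal N(W,M)$ consist of the $K$-tuples of tanh networks, of any depth and width, such that each network has slope at most $W$, output layer of $\ell^1$ norm at most $M$, and $C^{m+1}$ norm at most $M$ on that ball.

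**Theorem 1.** *Assume (3).*

*(a) Fix $M$. Every sequence $u_W\in\mathcal N(W,M)$ with $\mathcal L_S(u_W)\le\varepsilon$ has a subsequence that converges in $C^m$ to a solution of the problem with overlap $\rho$.*

*(b) Let $v$ be a real-analytic solution of the problem with some overlap $r'>\rho$. There is an $M$ and, for large $W$, there are one-hidden-layer networks $u_W\in\mathcal N(W,M)$ with $\mathcal L_S(u_W)\le\varepsilon$ and $u_{W,k}\to v_k$ in $C^m(\overline\Omega_k)$.*

The two parts match whenever solutions of (2) are analytic. We call the problem *linear elliptic* if $\mathcal F$ is linear and elliptic on $\mathbb R^d$, every $B$ is affine in the jets, and the exact solution $u^*$ satisfies all the conditions.

In that case a *ghost of radius $r$* is a solution of the homogeneous problem with overlap $r$. Ghosts are analytic by elliptic regularity, so a nonzero ghost is nonzero on $\Omega$. The *critical overlap* is
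$$\rho^*(S)=\sup\{r>0:\text{ there is a nonzero ghost of radius }r\},\qquad\sup\emptyset=0 .$$

**Corollary 1.** *Let the problem be linear elliptic, assume (3), and let $u^*$ be analytic on $\Omega^R$ for some $R>\rho$. For every large enough $M$, networks in $\mathcal N(W,M)$ with loss at most $\varepsilon$ exist once $W$ is large. If $\rho>\rho^*(S)$, every sequence of them converges to $u^*$. If $\rho<\rho^*(S)$, some sequence of them converges to a different function.*

*Proof.* By analytic continuation, $u^*$ solves (1) on $\Omega^R$. So for $r\le R$ the solutions with overlap $r$ are $u^*$ plus the ghosts of radius $r$. Apply Theorem 1. ∎

When $0<\rho^*(S)<R$, the set $S$ therefore requires
$$N=e^{(d\rho^*(S)+o(1))W}\ \text{ points and a loss of }\ \varepsilon=\exp\big(-e^{(\rho^*(S)+o(1))W}\big).$$
A surplus of one does not make up for a shortage of the other.

### 3.2 Limiting Reward of Gradient Training

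Corollary 1 leaves open whether training actually finds the wrong solutions. We now show that it does.

Let $\mu$ be the law of $(\theta,s)$, where $\theta$ is uniform on the unit sphere and $s$ is an independent standard Cauchy variable. Give each subdomain an independent network $n^{-1/2}\sum_{i\le n}a_i\tanh(w_i\cdot x+b_i)$, initialized with
$$a_i\sim N(0,1),\qquad(w_i,b_i)=W(\theta_i,-s_i),\qquad(\theta_i,s_i)\sim\mu .$$
All parameters follow the gradient flow of $\mathcal L_S/2$.

For a linear problem, $\mathcal L_S(u)=|D(u-u^*)|^2$, where the linear map $D$ lists the weighted homogeneous violations at the collocation points. We study the usual infinite-width model of this flow (Jacot et al., 2018; Wang et al., 2022):
$$\partial_tu_t=-\Theta D^*D(u_t-u^*). \tag{4}$$
Here $\Theta$ is the neural tangent kernel and $u_0$ is the Gaussian process given by the initialization.

For $a\in L^2(\mu)$, put
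$$J_Wa(x)=\int a(\theta,s)\tanh\big(W(\theta\cdot x-s)\big)\,d\mu,\qquad Ja(x)=\int a(\theta,s)\operatorname{sign}(\theta\cdot x-s)\,d\mu .$$
Both maps act on tuples componentwise. Let $\mathcal G_r\subset L^2(\mu)^K$ consist of the $a$ for which $(Ja_k|_{\Omega_k^r})_k$ is a ghost of radius $r$. This subspace is closed by interior elliptic estimates. Let $\Pi_r$ be the orthogonal projection onto it.

**Theorem 2.** *Let the problem be linear elliptic. Let the training time $t\in(1,\infty]$ depend on $W$, and assume (3) with $\varepsilon=1/t$. Let $u^*$ be analytic on $\Omega^R$ for some $R>\rho$. Then $\mathbb E\,\mathcal L_S(u_t)\to0$, and the following hold.*

*(a) If $\rho>\rho^*(S)$, then $\mathbb E\|u_t-u^*\|_{L^2(\Omega)}^2\to0$. If $\rho<\rho^*(S)$, its lower limit is positive.*

*(b) For all $\rho$ outside a countable set that depends only on the problem,*
$$\mathbb E\|u_t-u^*\|^2_{L^2(\Omega)}\ \longrightarrow\ \|J\Pi_\rho a^*\|^2_{L^2(\Omega)}+\|J\Pi_\rho\|_{\rm HS}^2 . \tag{5}$$
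*Here $a^*$ is any tuple with $Ja_k^*=u^*$ on $\Omega_k^\rho$, and the Hilbert–Schmidt norm is that of a map into $L^2(\Omega)$.*

The proof shows that $u_t$ converges to $u^*+J\Pi_\rho(Z-a^*)$, where $Z$ is white noise. This is the limiting initial field $JZ$ conditioned on solving the problem with overlap $\rho$. The limiting reward of an arm thus depends only on its ghosts, and not on the loss weights.

### 3.3 Gaussian Initialization

Now take fully connected tanh networks of any fixed depth, in the neural tangent parametrization, with standard Gaussian weights and biases. At infinite width their slope is unbounded. Let $\mathcal H$ be the reproducing kernel Hilbert space of their kernel $\Theta$. In this subsection the data are generated by some $u^*\in\mathcal H$ and need not be analytic.

**Theorem 3.** *Let $K=2$ and let the problem be linear elliptic. Suppose that the homogeneous boundary value problem on $\Omega$ has no nonzero smooth solution. Let $u_t$ solve (4), with $N\to\infty$ and $t/N\to\infty$.*

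*(a) Suppose that the homogeneous problem without overlap has no nonzero solution that is smooth on each $\overline\Omega_k$. Then $\mathbb E\|u_t-u^*\|^2_{L^2(\Omega)}\to0$ for every $u^*\in\mathcal H$.*

*(b) If $\rho^*(S)>0$, then this error has a positive lower limit for every $u^*$ outside a closed hyperplane of $\mathcal H$.*

In this model, therefore, no amount of data or training removes a ghost of positive radius.

## 4 Related Work

Hu et al. (2022) bound the generalization gap of XPINNs. De Ryck et al. (2024) prove error estimates for the Navier–Stokes equations when the solution and its gradient are both matched. These works give upper bounds for particular sets of conditions. To our knowledge, neither a sharp threshold nor a limiting training error was known for a general set.

Overlap is built in explicitly by Moseley et al. (2023). Bolaños-Acosta and Restrepo (2026) compare overlapping and non-overlapping XPINNs numerically, and Menon et al. (2026) report failures that depend on the placement of the interface. Langer (2026) studies the ill-posedness of the collocation loss. Exact unique continuation for analytic subdomain networks appears in the solver analysis of arXiv:2612.06876, without a quantitative form.

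Our tools have classical sources. Trefethen (2020) gives the sharp rate at which analytic continuation loses digits along a strip, and Lemma 1 is a version of that estimate. Its sampling step is in the spirit of Madych and Nelson (1992) and Demanet and Townsend (2019). The ridge representation is standard (Sonoda and Murata, 2017), and the proof of Theorem 2 follows the pattern of Mosco (1969) convergence. The main new step is Lemma 2. It shows that the strip rate is attained in every geometry, around every analytic function, by tanh networks with bounded output weights.

## 5 Examples

The first four examples use the unit square with Dirichlet data.

**Poisson Equation, Straight Interface.** Cut the square at $y=1/2$ and use the nine conditions of Li et al. Call $S$ *complete* if it contains the flux condition $I_c$ and at least one of $I_u,I_{u_{avg}},I_x,I_{xx},I_{yy}$.

**Proposition 1.** *The $31\cdot8=248$ complete sets have $\rho^*(S)=0$ and satisfy the hypothesis of Theorem 3(a). The other 264 sets have $\rho^*(S)=\infty$.*

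*Proof.* Let $v$ be a piecewise smooth homogeneous solution, and let $\varphi(x)$ be its jump across the cut. The boundary condition gives $\varphi(0)=\varphi(1)=0$. The jump of $v_{yy}$ is $-\varphi''$, so each of the five listed conditions forces $\varphi=0$. If the flux is also continuous, then $v$ is harmonic in the square and vanishes.

For the converse, take
$$v_1=\sin\pi x\,\sinh\pi y,\qquad v_2=\pm\sin\pi x\,\sinh\pi(1-y).$$
Both are harmonic in the plane. With the plus sign, every condition except $I_c$ holds. With the minus sign, $I_c$ and the three residual conditions hold. ∎

In the preliminary study of Li et al., the four complete sets have errors between $5.3\times10^{-4}$ and $9.8\times10^{-4}$. The three other sets have errors between $3.9\times10^{-3}$ and $4.6\times10^{-3}$. Their bandit also selects the flux condition in every Poisson test. The agreement is qualitative, since their networks are small and their solutions have corner singularities.

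**Poisson Equation, Circular Interface.** Let $\Omega_1$ be a disc with center $x_0$ and radius $r$ whose closure lies in the open square. Let $\Omega_2$ be the rest of the square, and use the XPINN conditions $S=\{I_{u_{avg}},I_{rc}\}$. Then $\rho^*(S)=r$.

Indeed, for a ghost of radius larger than $r$, the function $v_2$ is harmonic in the whole square and so vanishes. Then $v_1$ vanishes on the circle, and hence in the disc.

Conversely, let $v_2$ be the Green function of the square with pole $x_0$, extended by odd reflection. Put $v_1=v_2+\frac1{2\pi}\log(|x-x_0|/r)$. The reflected poles are farther than $r$ from the square, so this is a ghost of radius $r$.

Omitting the flux condition therefore costs $N=e^{(2r+o(1))W}$ points.

**Poisson Equation, Kinked Interface.** Cut the square along two segments that meet at an irrational multiple of $\pi$. Then the XPINN conditions have $\rho^*(S)=0$.

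For a ghost, $v_1-v_2$ is harmonic near the cut and vanishes on it. If it were nonzero, its lowest Taylor term at the kink would be a homogeneous harmonic polynomial vanishing on both segments. The angle rules this out. So $v_1$ and $v_2$ glue to a harmonic function in the square, which is zero.

**Helmholtz Equation.** Keep the disc and take $\mathcal F=\Delta+\beta$, where $\beta$ is not a Dirichlet eigenvalue of the square. The argument above gives $\rho^*(\{I_u\})\le r$ unless $\beta$ is a Dirichlet eigenvalue of the disc. At such an eigenvalue, $\rho^*(\{I_u\})=\infty$: take $v_2=0$ and let $v_1$ be the Bessel eigenfunction.

The same holds for $\{I_c\}$ with the Neumann eigenvalues. Thus the better of these two arms depends on the PDE parameter, as the contextual model of Li et al. anticipates.

**Reaction Equation.** Li et al. split $u_t=\beta u(1-u)$ at time $1/2$, with data at time $0$ and at $x=0,2\pi$. Their bandit selects conditions on spatial derivatives, although the equation contains none.

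Theorem 1(a) shows that such a condition suffices. The jump vanishes at both ends of the interface, so $I_x$ or $I_{xx}$ makes it zero. Uniqueness for the ordinary differential equation then identifies the solution. The residual conditions alone do not suffice: apply Theorem 1(b) with $v_1=u^*$ and $v_2(x,t)=u^*(x,t+\sin x)$.

## 6 Conclusion

For linear elliptic problems with analytic solutions, one comparison of lengths decides whether a set of interface conditions works. The critical overlap comes from the PDE and the partition. The hidden overlap comes from the slope, the number of points and the loss.

The results are asymptotic, and Theorems 2 and 3 concern the infinite-width flow. They do not rank ghost-free sets by constant factors. For non-elliptic equations, Theorem 1 leaves open whether the non-analytic solutions of (2) are attained.

## Appendix

### A Interface Conditions

| Symbol | Quantity required to vanish on the interface |
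|---|---|
| $I_u$, $I_{u_{avg}}$ | Jump of $u$, and half of that jump |
| $I_r$, $I_{gr}$ | Residual, and its gradient, on each side |
| $I_{rc}$ | Jump of the residual |
| $I_c$ | Jump of the normal flux |
| $I_z$, $I_{zz}$ | Jump of the first or second derivative in the coordinate $z$ |

For the straight Poisson interface $I_y=I_c$, which leaves nine conditions.

### B Propagation of a Small Residual

**Lemma 1.** *Assume (3). Let $F_W$ be real functions on $\mathbb R^d$ with the following property. For each ball $U$ and each $\eta\in(0,1)$ there is a $C$ such that, for large $W$, $F_W$ extends holomorphically to*
$$\{x+iy:\ x\in U,\ |y|<(1-\eta)\pi/(2W)\}$$
*with $|F_W|\le W^C$. If $|F_W|\le C\sqrt{N\varepsilon}$ at the collocation points of $\Omega_k$, then $F_W$ and all its derivatives tend to zero locally uniformly in $\Omega_k^\rho$.*

*Proof.* Fix $x_0\in\Omega_k$ and $\rho'<\rho$. It is enough to prove
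$$|F_W|\le\exp(-e^{cW})\quad\text{for }|x-x_0|\le\rho'. \tag{6}$$
Indeed, the corresponding open balls cover $\Omega_k^\rho$. Each derivative is polynomially bounded in $W$ by Cauchy's estimate, so interpolation with (6) handles the derivatives.

*Step 1: from points to a ball.* Let $x$ lie in a small fixed ball about $x_0$ with closure in $\Omega_k$. Let $T$ be the Taylor polynomial of $F_W$ at $x$ of degree $n=\lfloor c/(W\delta)\rfloor$. On the cube with center $x$ and half-side $1/(2\sqrt dW)$, Cauchy's estimate gives $|F_W-T|\le W^C2^{-n}$.

Rescale the cube to $[-1,1]^d$ and put $P(s)=T(s)\prod_i(1-s_i^2)^n$. Suppose $P\ne0$, and let $s^*$ maximize $|P|$ on the cube. A polynomial of degree $n$ in one variable satisfies $\max_{[-1,1]}|\cdot|\le4^n\max_{[-1/2,1/2]}|\cdot|$. Applying this to $T$ on the $i$-th coordinate line through $s^*$ gives
$$|P(s^*)|\le\big(1-(s_i^*)^2\big)^n(16/3)^n\max|P| .$$
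Hence $1-(s_i^*)^2\ge3/16$ for every $i$. Bernstein's inequality then gives $|\nabla P|\le Cn\max|P|$ in a fixed neighborhood of $s^*$.

Some collocation point lies within $CW\delta$ of $s^*$. If the constant in the definition of $n$ is small, then $|P|\ge\frac12\max|P|$ at that point. Since $F_W(x)=P(0)$ and $|P|\le|T|$,
$$|F_W(x)|\le C\sqrt{N\varepsilon}+2W^C2^{-n}\le e^{-\Lambda},\qquad\Lambda=e^{(\rho-o(1))W}.$$
This bound is trivial if $P=0$.

*Step 2: along a strip.* Choose $\eta$ with $\rho'/(1-\eta)^2<\rho$. Put
$$H=(1-\eta)\frac{\pi}{2W},\qquad H'=(1-\eta)H,\qquad\kappa=\frac{\pi}{2H'}=\frac W{(1-\eta)^2}.$$
For a unit vector $\theta$, let $f(\zeta)=W^{-C}F_W(x_0+\zeta\theta)$. Then $|f|\le1$ for $|\operatorname{Re}\zeta|\le\rho$ and $|\operatorname{Im}\zeta|<H$. By Step 1, $|f|\le e^{-\Lambda}$ on $[-H,H]$.

Apply the two-constants theorem in the upper and lower halves of the square $(-H,H)^2$. It gives $\log|f(iy)|\le-c\Lambda$ for $|y|\le H'$, where $c$ depends only on $\eta$. The maximum principle on $[0,\rho]\times[-H',H']$ now yields
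$$\log|f(s+iy)|\le-c\Lambda\cos(\kappa y)\,\frac{\sinh\kappa(\rho-s)}{\sinh\kappa\rho}.$$
For $y=0$ and $0\le s\le\rho'$, the right side is at most $-c\Lambda e^{-\kappa\rho'}$. By the choice of $\eta$, this proves (6). ∎

### C Construction of Networks

**Lemma 2.** *Let $E\subset\mathbb R^d$ be compact, let $0<r<r'$, and let $v$ be real-analytic on $E^{r'}$. There are $a_W\to a$ in $L^2(\mu)$ such that $Ja=v$ on $E^r$ and, for large $W$:*

1. *$\|J_Wa_W-v\|_{C^m(E)}\le\exp(-e^{rW})$.*
2. *If $N^{1/d}\le e^{rW}$, the jets of $J_Wa_W$ and $v$ agree at all collocation points in $E$.*
3. *$\|J_Wa_W\|_{C^{m+1}(\mathbb R^d)}\le C$.*

*If property 3 is dropped, the limit $a$ can be any prescribed $a'\in L^2(\mu)$ with $Ja'=v$ on $E^{r'}$.*

*Proof.* Fix $r<r_1<r_2<r_3<r'$, and $\lambda\in(0,1)$ with $\lambda r_1>r$. Fix $y_0\in(\pi/2,\pi/(2\lambda))$.

*Step 1: ridge representation.* For a real Schwartz function $u$, put
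$$\|u\|_W=\sup_\xi\,(1+|\xi|)^{d+1}e^{\pi|\xi|/(2W)}\big(|\hat u(\xi)|+|\nabla\hat u(\xi)|\big),$$
and suppose that this is finite. Fourier inversion in polar coordinates gives
$$u(x)=\mathbb E_\theta\,g_\theta(\theta\cdot x),\qquad\hat g_\theta(\tau)=c_d|\tau|^{d-1}\hat u(\tau\theta). \tag{7}$$
Define $b_\theta$ by
$$\hat b_\theta(\tau)=\frac{iW}\pi\sinh\Big(\frac{\pi\tau}{2W}\Big)\hat g_\theta(\tau). \tag{8}$$
Both $\hat b_\theta$ and its derivative are bounded by $C\|u\|_W/(1+|\tau|)$. Hence $\int b_\theta^2\,(1+s^2)\,ds\le C\|u\|_W^2$. In particular $b_\theta$ is integrable, and $\int b_\theta=\hat b_\theta(0)=0$.

The derivative of $\tanh(W\cdot)$ has Fourier transform $(\pi\tau/W)/\sinh(\pi\tau/(2W))$. So $g_\theta$ and $\tanh(W\cdot)*b_\theta$ have the same derivative. Both vanish at infinity, so they are equal. Setting $R_Wu(\theta,s)=\pi(1+s^2)b_\theta(s)$, we obtain
$$J_WR_Wu=u,\qquad\|R_Wu\|_{L^2(\mu)}\le C\|u\|_W . \tag{9}$$
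The same argument with the multiplier $i\tau/2$ in (8) defines $R_\infty$, with $JR_\infty u=u$.

*Step 2: a doubly exponential mollifier.* For $\alpha>0$, let
$$\psi_\alpha(z)=c_\alpha\exp\Big(-\alpha\big(\cosh(\lambda\sqrt{z\cdot z})-1\big)\Big),\qquad\int_{\mathbb R^d}\psi_\alpha=1 .$$
This function is entire because $\cosh$ is even. Integrating over the unit ball shows that $c_\alpha\le Ce^\alpha$.

Write $z=x+iy$ and $\sqrt{z\cdot z}=p+iq$. Then $p^2-q^2=|x|^2-|y|^2$ and $p^2+q^2\le|x|^2+|y|^2$. Hence $|q|\le|y|$ and $|p|\ge|x|-|y|$. For $|y|\le y_0$ it follows that
$$\operatorname{Re}\cosh(\lambda\sqrt{z\cdot z})=\cosh(\lambda p)\cos(\lambda q)\ge2\gamma e^{\lambda|x|}$$
for a constant $\gamma>0$. Therefore
$$|\psi_\alpha(x+iy)|\le C\exp\big(2\alpha-2\gamma\alpha e^{\lambda|x|}\big). \tag{10}$$
Put $\psi_{\alpha,W}(z)=W^d\psi_\alpha(Wz)$. For $\alpha$ bounded away from zero, $\ell\ge0$ and $|y|\le y_0/W$, we get
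$$\int_{|x|\ge\ell}|\psi_{\alpha,W}(x+iy)|\,dx\le C\exp\big(2\alpha-\gamma\alpha e^{\lambda W\ell}\big). \tag{11}$$

*Step 3: cutting off degree by degree.* We use the Bernstein–Walsh–Siciak theorem (Siciak, 1981). It states that a function holomorphic near a polynomially convex compact set is approximated on that set by polynomials of degree $j$, with error $O(e^{-cj})$.

Compact subsets of $\mathbb R^d$ are polynomially convex, so they have arbitrarily small polynomially convex compact neighborhoods in $\mathbb C^d$. Taking differences of approximants, we can write $v=\sum_{j\ge1}q_j$ near $\overline{E^{r_3}}$, with real polynomials $q_j$ of degree at most $j$. For some $\sigma>0$ and every multi-index $\nu$,
$$|\partial^\nu q_j|\le C_\nu e^{-3\sigma j}\ \text{ on a fixed complex neighborhood of }\overline{E^{r_3}}.$$
Since $q_j$ has degree at most $j$, we also have $|\partial^\nu q_j(z)|\le C_\nu e^{Cj(1+|z|)}$ on $\mathbb C^d$.

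Choose $\chi\in C_c^\infty(E^{r_2})$ with $\chi=1$ on $E^{r_1}$, and define
$$v_W=\sum_{j\ge1}q_j\cdot(\chi*\psi_{\sigma j,W}).$$
We estimate the derivatives of the $j$-th term at $x+iy$, for $|y|\le y_0/W$. Derivatives of the convolution are placed on $\chi$.

If $x\in E^{r_3}$, then (11) with $\ell=0$ gives the bound $C_\nu e^{-\sigma j}$. Otherwise $\operatorname{dist}(x,\operatorname{supp}\chi)\ge c(1+|x|)$, and (11) gives the bound
$$C_\nu\exp\Big(Cj(1+|x|)-\gamma\sigma j\,e^{c\lambda W(1+|x|)}\Big)\le C_\nu e^{-j(1+|x|)}$$
for large $W$. So $v_W$ is holomorphic in this tube, and
$$|\partial^\nu v_W(x+iy)|\le C_\nu e^{-|x|}. \tag{12}$$
Shifting the contour in the Fourier integral gives $\|v_W\|_W\le C$.

By dominated convergence in $j$, we have $v_W\to\chi v$ pointwise. By (12), the Fourier transforms and their gradients converge pointwise too. Dominated convergence in (8) then shows that
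$$a_W:=R_Wv_W\ \longrightarrow\ a:=R_\infty(\chi v)\quad\text{in }L^2(\mu).$$
In particular $Ja=v$ on $E^{r_1}$.

Near $E$ we have $v-v_W=\sum_jq_j\cdot((1-\chi)*\psi_{\sigma j,W})$. Using (11) with $\ell=r_1$,
$$\|J_Wa_W-v\|_{C^m(E)}\le\exp(-ce^{\lambda r_1W}). \tag{13}$$

*Step 4: prescribing the limit.* Let $a^\circ=a'-a$. Then $Ja^\circ$ is bounded and vanishes on $E^{r_1}$. Define a function $\varkappa$ on $\mathbb R$ by
$$\hat\varkappa(\tau)=\hat\psi_1(\tau\theta)\,\frac{\sinh(\pi\tau/2)}{\pi\tau/2}.$$
This does not depend on $\theta$, because $\psi_1$ is radial. By (10), $\hat\psi_1$ and its derivatives are $O(e^{-y_0|\xi|})$. Since $y_0>\pi/2$, the function $\varkappa$ is even and Schwartz, with integral one.

Put $\varkappa_W=W\varkappa(W\cdot)$ and, convolving in $s$,
$$a_W^\circ=(1+s^2)\Big(\varkappa_W*\frac{a^\circ}{1+s^2}\Big).$$
The kernels $\varkappa_W$ form an approximate identity in $L^2((1+s^2)\,ds)$. Hence $a_W^\circ\to a^\circ$ in $L^2(\mu)$.

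Let $\bar\psi_W$ be the one-dimensional marginal of $\psi_{1,W}$. Then $\tanh(W\cdot)*\varkappa_W=\operatorname{sign}*\bar\psi_W$, because both sides are odd and their derivatives have the same Fourier transform. Consequently
$$J_Wa_W^\circ=(Ja^\circ)*\psi_{1,W}.$$
By (10) and Cauchy's estimate, this function has $C^m(E)$ norm at most $\exp(-ce^{\lambda r_1W})$. Adding $a_W^\circ$ to $a_W$ therefore changes the limit to $a'$ and preserves (13).

*Step 5: exact interpolation.* Suppose $N^{1/d}\le e^{rW}$. For $|\nu|\le m$, choose real Schwartz functions $\varphi_\nu$ with compactly supported Fourier transforms, such that $\partial^{\nu'}\varphi_\nu(0)=\mathbf 1_{\nu=\nu'}$ for $|\nu'|\le m$. Suitable polynomial multiples of one band-limited function that is nonzero at the origin will do.

Put $L=C_1/\delta$ and consider
$$f=\sum_{i,\nu}c_{i,\nu}\,\varphi_\nu\big(L(\cdot-x_i)\big),$$
where $x_i$ ranges over the collocation points in $E$. These points are $\delta/C$-separated. So for large $C_1$, the map from $(c_{i,\nu})$ to $(L^{-|\nu|}\partial^\nu f(x_i))$ is within $1/2$ of the identity in the $\ell^\infty$ operator norm.

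We can therefore match the jets of $v-J_Wa_W$ with coefficients of size $C\exp(-ce^{\lambda r_1W})$. The spectrum of $f$ lies in $|\xi|\le CL$, and $L\le Ce^{rW}$. Since $r<\lambda r_1$,
$$\|f\|_W+\|f\|_{C^{m+1}(\mathbb R^d)}\le e^{CL}\exp(-ce^{\lambda r_1W})\le\exp(-\tfrac c2e^{\lambda r_1W}).$$
Add $R_Wf$ to $a_W$. By (9), this gives property 2 and preserves the limit and the other bounds. Property 1 follows from (13), and property 3 from (12). ∎

### D Proofs of Theorems 1 and 2

**Proof of Theorem 1.** (a) Let $p$ be a hidden pre-activation and let $\theta$ be a unit vector. The function $\operatorname{Im}p(x+\zeta\theta)$ is harmonic in the strip $|\operatorname{Im}\zeta|<\pi/(2W)$, is bounded by $\pi/2$, and vanishes on the real axis. The maximum principle for bounded harmonic functions gives $|\operatorname{Im}p(z)|\le W|\operatorname{Im}z|$.

Each network is therefore bounded by $C_\eta M$ when $|\operatorname{Im}z|\le(1-\eta)\pi/(2W)$. By Cauchy's estimate, the residual $\mathcal F[u_{W,k}]-h$ satisfies the hypotheses of Lemma 1. It thus tends to zero in $\Omega_k^\rho$.

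By the Arzelà–Ascoli theorem, a subsequence of $u_W$ converges in $C^m$ on the fixed ball, and its limit solves (2) with $r=\rho$. Each condition is violated by at most $C\sqrt{N\varepsilon}\to0$ on a $C\delta$-dense subset of its set $\Gamma$. By continuity, it holds for the limit.

(b) Choose $r\in(\rho,r')$ and apply Lemma 2 to each $v_k$, with $E=\overline\Omega_k$. For fixed $W$, the integral $J_Wa_W$ is a limit, in $C^{m+1}$ of the ball, of finite networks of slope at most $W$. Their output weights have $\ell^1$ norm at most $\|a_W\|_{L^2(\mu)}\le C$.

We can also keep the jets at the collocation points exactly. The jet vectors of finite networks of slope at most $W$ form a finite-dimensional linear space, which is closed and so contains the jet vector of $J_Wa_W$. Choose finitely many networks whose jet vectors are a basis of this space. They correct the discrepancy with coefficients that tend to zero as the discretization is refined.

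We obtain networks in $\mathcal N(W,M)$, with $M$ independent of $W$, that converge to $v$. By (3), for each large $W$ we have $N^{1/d}\le e^{rW}$ or $\log(1/\varepsilon)\le e^{rW}$. In the first case the loss is zero. In the second it is at most $C\exp(-2e^{rW})\le\varepsilon$. ∎

**Proof of Theorem 2.** Let $\mathcal X_0=L^2(\mu)^K$ and $\mathcal X=\mathcal X_0\oplus L^2(\mu;\mathbb R^{d+1})^K$. The tangent feature of network $k$ at $x$ is the vector $\phi_W(x)\in\mathcal X$ whose $k$-th components are
$$\tanh\big(W(\theta\cdot x-s)\big)\qquad\text{and}\qquad(x,1)\operatorname{sech}^2\big(W(\theta\cdot x-s)\big),$$
and whose other components vanish. We omit $k$ from the notation.

These vectors are bounded for $x$ in bounded sets. As $W\to\infty$ they converge in $\mathcal X$ to the sign feature $\phi(x)\in\mathcal X_0$, which satisfies $\langle\phi(x),a\rangle=Ja_k(x)$.

Put $\Phi y(x)=\langle\phi_W(x),y\rangle$ and $A=D\Phi$. Then $\Theta D^*=\Phi A^*$ and $u_0=\Phi Z$, with $Z$ white noise on $\mathcal X_0$. Define
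$$Q_t=e^{-tA^*A},\qquad V_t=\int_0^tA^*e^{-\tau AA^*}d\tau .$$
For $t=\infty$ these are the projection onto $\ker A$ and the pseudoinverse of $A$. The singular value decomposition gives
$$V_tA=I-Q_t,\qquad\|V_t\|\le\sqrt t,\qquad\|AQ_t\|\le t^{-1/2}.$$

Apply Lemma 2 to $u^*$ on each subdomain, with $r\in(\rho,R)$. This gives $a_W^*\to a^*$. Let $z=Du^*-Aa_W^*$. As in the proof of Theorem 1(b), either $z=0$, or $|z|\le C\exp(-e^{rW})$ and $\log t\le e^{rW}$. Hence $V_tz\to0$.

The solution of (4) is $u_t=u_0-\Phi V_tD(u_0-u^*)$. Therefore
$$u_t(x)-u^*(x)=\langle Q_t\phi_W(x),\,Z-a_W^*\rangle+o(1) \tag{14}$$
uniformly on the subdomains, with a deterministic remainder. Also,
$$D(u_t-u^*)=AQ_t(Z-a_W^*)-e^{-tAA^*}z.$$
Since $A$ has rank $O(N)$, the expected loss is $O(N/t+|z|^2)$, which tends to zero.

*Claim 1: if $a\in\mathcal X_0$ is orthogonal to $\mathcal G_\rho$, then $Q_ta\to0$.*

Put $y_W=Q_{2t}a$. Take any weakly convergent subsequence, and let $y$ be the $\mathcal X_0$ component of its limit. The functions $\Phi y_W$ are locally bounded and converge pointwise to $Jy$.

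They are also holomorphic and bounded on the tubes of Lemma 1, and $|D\Phi y_W|^2\le\|a\|^2/t$. So Lemma 1 shows that $\mathcal F[(\Phi y_W)_k]\to0$, with all derivatives, locally in $\Omega_k^\rho$. By interior elliptic estimates, $(\Phi y_W)_k\to Jy_k$ in the same sense.

Since $\overline\Omega_k\subset\Omega_k^\rho$, the homogeneous conditions pass to the limit. Thus $y\in\mathcal G_\rho$, and
$$\|Q_ta\|^2=\langle y_W,a\rangle\to\langle y,a\rangle=0.$$

*Claim 2: if $a\in\mathcal G_{r'}$ with $r'>\rho$, then $Q_ta\to a$.*

The ghost $Ja$ is analytic. Lemma 2 with prescribed limit gives $a_W\to a$, and the argument used for $z$ shows that $V_tAa_W\to0$. So $(I-Q_t)a_W\to0$. Since $\|Q_t\|\le1$, the claim follows.

*Part (a).* If $\rho>\rho^*(S)$, then $Ja=0$ on $\Omega$ for every $a\in\mathcal G_\rho$. Hence $\phi(x)\perp\mathcal G_\rho$ for $x\in\Omega_k$. Claim 1, (14) and dominated convergence show that the error tends to zero.

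If $\rho<\rho^*(S)$, Lemma 2 provides $r'>\rho$ and a unit vector $a\in\mathcal G_{r'}$ with $Ja\ne0$ on $\Omega$. By (14) and Claim 2,
$$\operatorname{Var}u_t(x)\ge\langle\phi_W(x),Q_ta\rangle^2\to(Ja(x))^2 .$$
Fatou's lemma gives a positive lower limit for the error.

*Part (b).* The spaces $\mathcal G_r$ decrease in $r$. The spaces $\mathcal G_\rho\ominus\overline{\bigcup_{r>\rho}\mathcal G_r}$ are therefore mutually orthogonal as $\rho$ varies. Since $\mathcal X_0$ is separable, only countably many of them are nonzero.

For every other $\rho$, the two claims give $Q_ta\to\Pi_\rho a$ for all $a\in\mathcal X_0$. By (14), $u_t-u^*\to J\Pi_\rho(Z-a^*)$ in mean square, which gives (5).

Two admissible choices of $a^*$ differ by an element of $\mathcal G_\rho$ that $J$ maps to zero on $\Omega$. So they give the same limit. ∎

### E Proof of Theorem 3

The kernels of Section 3.3 are defined recursively (Jacot et al., 2018). Start from $\Theta_0=\Sigma_0=1+x\cdot x'$. With $Y$ a centered Gaussian process of covariance $\Sigma_{l-1}$, set
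$$\Sigma_l=1+\mathbb E[\tanh Y(x)\tanh Y(x')],\qquad\dot\Sigma_l=\mathbb E[\operatorname{sech}^2Y(x)\operatorname{sech}^2Y(x')],$$
$$\Theta_l=\Sigma_l+\dot\Sigma_l\Theta_{l-1}.$$
At the last layer these give $\Theta$ and the covariance $\Sigma$ of $u_0$. The kernels are smooth, and $\Sigma\preceq\Theta$ in the positive semidefinite order.

**Lemma 3.** *Every function that is real-analytic near a compact set $E$ agrees on $E$ with an element of $\mathcal H$.*

*Proof.* *Reduction to one layer.* We have $\dot\Sigma_l\succeq p_l(x)p_l(x')$, where $p_l(x)=\mathbb E\operatorname{sech}^2Y(x)>0$. Each $p_l$ is analytic, because a Gaussian average of a bounded function is analytic in the variance. Let $p=\prod_{l\ge2}p_l$. By the Schur product theorem,
$$\Theta(x,x')\succeq p(x)p(x')\,\mathbb E[\tanh(w\cdot x+b)\tanh(w\cdot x'+b)],$$
with $(w,b)$ standard Gaussian. After division by $p$, it therefore suffices to write an analytic $v$ on $E$ as $\mathbb E[a(w,b)\tanh(w\cdot x+b)]$, with $a$ square integrable.

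*Decomposition.* Multiply $v$ by a cutoff of Gevrey order $4/3$ that equals one on $E$. The product has Fourier transform $O(e^{-c|\xi|^{3/4}})$. Its profiles $g_\theta$ in (7) are thus Gevrey of order $4/3$, uniformly in $\theta$. A second such cutoff gives them a common compact support without changing (7) on $E$.

By Cauchy's estimate, the $n$-th derivative of $e^{j^2s^2}$ is at most $n!\,e^{Cj^2}$ on that support. So $f_j=e^{j^2s^2}g_\theta$ satisfies $|\hat f_j(\tau)|\le e^{Cj^2-c|\tau|^{3/4}}$. Put
$$G_j(s)=\frac{e^{-j^2s^2}}{2\pi}\int_{|\tau|\le j^3}\hat f_j(\tau)e^{i\tau s}\,d\tau .$$
Then $|G_j-g_\theta|\le e^{-j^2s^2+Cj^2-cj^{9/4}}$ on $\mathbb R$. Hence $g_\theta=\sum_{j\ge1}H_j$, where $H_1=G_2$ and $H_j=G_{j+1}-G_j$ for $j\ge2$.

The entire function $e^{j^2\zeta^2}H_j(\zeta)$ is bounded by $e^{Cj^2-cj^{9/4}}$ on $\mathbb R$, and by $e^{Cj^2}$ for $|\operatorname{Im}\zeta|\le2\pi/j$. The three-lines theorem gives
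$$|H_j(s+iy)|\le e^{-j^2s^2+Cj^2-cj^{9/4}}\qquad(|y|\le\pi/j). \tag{15}$$

*Representation.* For each slope $\omega\in[j/2,j]$, formula (8) with $W=\omega$ gives $H_j=\tanh(\omega\cdot)*b_{j,\omega}$, where
$$b_{j,\omega}(s)=\frac\omega\pi\operatorname{Im}H_j\Big(s+\frac{i\pi}{2\omega}\Big).$$
In the coordinates $(w,b)=\omega(\theta,-s)$, the Gaussian density is $\varrho=c\,\omega^de^{-\omega^2(1+s^2)/2}$. Averaging over $\omega$ and $\theta$, we see that $\mathbb E_\theta H_j(\theta\cdot x)$ is represented by the coefficient
$$\mathbf 1_{[j/2,j]}(\omega)\,\frac{2\,b_{j,\omega}(s)}{j\varrho}.$$
By (15), its $L^2$ norm is at most $e^{Cj^2-cj^{9/4}}$. These norms are summable, which proves the lemma. ∎

**Proof of Theorem 3.** Use the notation of Appendix D with $\mathcal X=\mathcal H^2$ and $A=D$. Let $\phi(x)$ represent evaluation of the $k$-th component at $x\in\Omega_k$. Let $\mathcal G\subset\mathcal H^2$ be the closed space of pairs that solve the homogeneous problem without overlap, and let $\Pi$ be its projection.

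On $\mathcal G$ we have $Q_t=I$. On $\mathcal G^\perp$, the argument of Claim 1 gives $Q_t\to0$ strongly. Lemma 1 is not needed here, because weak convergence in $\mathcal H$ implies local $C^m$ convergence and each violation is $O(\sqrt{N/t})$. Thus $Q_t\to\Pi$ strongly.

Solving (4) and using $\Sigma\preceq\Theta$, we get
$$\mathbb Eu_t-u^*=-Q_t(u^*,u^*),\qquad\operatorname{Var}u_t(x)\le\|Q_t\phi(x)\|^2 .$$

(a) By hypothesis $\phi(x)\perp\mathcal G$. So the bias and the variance both tend to zero, and dominated convergence finishes the proof.

(b) Let $\mathcal Z\subset\mathcal G$ consist of the pairs that vanish on their own subdomains. Take a nonzero ghost of positive radius. By Lemma 3, it agrees on the closed subdomains with some $f=(f_1,f_2)\in\mathcal H^2$. Applying the lemma on slightly larger compact sets makes the jets agree too, so $f\in\mathcal G$. Subtracting its projection onto $\mathcal Z$, we may assume $f\perp\mathcal Z$.

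We have $f_1+f_2\ne0$. Otherwise $f_1$ would be a smooth solution of the homogeneous boundary value problem on all of $\Omega$, and the ghost would vanish.

The bias converges to $-\Pi(u^*,u^*)$. If this limit vanishes on $\Omega$, then it lies in $\mathcal Z$, and
$$\langle u^*,f_1+f_2\rangle_{\mathcal H}=\langle\Pi(u^*,u^*),f\rangle=0 .$$
So the limiting bias is nonzero for every $u^*$ outside the hyperplane $(f_1+f_2)^\perp$. ∎

## References

- A. F. Bolaños-Acosta and J. C. Restrepo. On the assessment of domain decomposition approaches in extended physics-informed neural networks for the shock-dominated Burgers equation. arXiv:2610.20621, 2026.
- T. De Ryck, A. D. Jagtap and S. Mishra. Error estimates for physics-informed neural networks approximating the Navier–Stokes equations. *IMA J. Numer. Anal.*, 2024.
- L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 2019.
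- Z. Hu, A. D. Jagtap, G. E. Karniadakis and K. Kawaguchi. When do extended physics-informed neural networks (XPINNs) improve generalization? *SIAM J. Sci. Comput.*, 2022.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- A. D. Jagtap and G. E. Karniadakis. Extended physics-informed neural networks (XPINNs). *Commun. Comput. Phys.*, 2020.
- A. D. Jagtap, E. Kharazmi and G. E. Karniadakis. Conservative physics-informed neural networks on discrete domains for conservation laws. *Comput. Methods Appl. Mech. Engrg.*, 2020.
- A. Langer. The ill-posed foundations of physics-informed neural networks and their finite-difference variants. arXiv:2601.07017, 2026.
- S. Li, M. Penwarden, Y. Xu, C. Tillinghast, A. Narayan, R. M. Kirby and S. Zhe. Meta learning of interface conditions for multi-domain physics-informed neural networks. *ICML*, 2023. arXiv:2210.12669.
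- W. R. Madych and S. A. Nelson. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. *J. Approx. Theory*, 1992.
- S. S. Menon, I. Tezaur and A. D. Jagtap. Tackling failure modes of PINNs and PIKANs using conflict-free gradients. arXiv:2609.14841, 2026.
- U. Mosco. Convergence of convex sets and of solutions of variational inequalities. *Adv. Math.*, 1969.
- B. Moseley, A. Markham and T. Nissen-Meyer. Finite basis physics-informed neural networks (FBPINNs). *Adv. Comput. Math.*, 2023.
- M. Raissi, P. Perdikaris and G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.*, 2019.
- J. Siciak. Extremal plurisubharmonic functions in $\mathbb C^N$. *Ann. Polon. Math.*, 1981.
- S. Sonoda and N. Murata. Neural network with unbounded activation functions is universal approximator. *Appl. Comput. Harmon. Anal.*, 2017.
- L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.*, 2020.
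- S. Wang, X. Yu and P. Perdikaris. When and why PINNs fail to train: a neural tangent kernel perspective. *J. Comput. Phys.*, 2022.
- *A two-level Gauss–Newton method for the distributed neural approximation of partial differential equations.* arXiv:2612.06876, 2026.
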